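# A sharp limit on penalty growth in ADMM for combinatorial graph problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Sun and Dai solve the rank-$r$ relaxation of an $n$-node graph problem by closed-form ADMM updates for the splitting $Z=XY^T$, $X=Y$. Their convergence theorem assumes bounded multipliers and penalties with $\sum 1/\rho_k<\infty$. We determine how fast the penalty can grow under the first assumption. Let $r<n$ and $\alpha_*=(n+r)/(n-r)$. For every cost matrix, and every nondecreasing schedule with bounded ratios $\rho_{k+1}/\rho_k$ and $\rho_k/\alpha_*^k\to\infty$, the multipliers are unbounded from almost every initial point. The constant $\alpha_*$ is optimal for every cost matrix.

The second assumption is incompatible with the claimed conclusion. If $r\ge2$, the cost is not diagonal, and the schedule is nondecreasing with $\sum1/\rho_k<\infty$, then almost no initial point leads to a stationary limit. We also prove rate lower bounds for eventually constant penalties, and a local growth threshold for smooth two-block ADMM at regular feasible points.

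## 1 INTRODUCTION

MAX-CUT and two-community detection are instances of

$$\text{minimize } x^TCx\quad\text{subject to } x\in\{-1,1\}^n, \tag{1}$$

with $C$ symmetric. Sun, Sun and Dai [SSD18] apply the alternating direction method of multipliers (ADMM) to a vector form and a matrix form of (1), multiplying the penalty by a factor $\alpha>1$ at each step. We ask how large this factor can be in the matrix form, and what the method then converges to.

### 1.1 Notation

We write $\operatorname{diag}(Z)$ for the diagonal of a matrix and $\operatorname{Diag}(u)$ for the diagonal matrix built from a vector. The $i$th row of $Y$ is $y_i^T$.

A *schedule* is a sequence of penalties $\rho_k>0$, fixed in advance. Put $\varepsilon_k=1/\rho_k$ and $\alpha_k=\rho_{k+1}/\rho_k$. The schedule is *geometric* if $\rho_k=\rho_0\alpha^k$ with $\alpha>1$. The words "null" and "almost every" refer to Lebesgue measure unless another measure is named. The letter $K$ denotes a constant that may change between occurrences.

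### 1.2 Semidefinite relaxation

The semidefinite relaxation (SDR) of (1) minimizes $\operatorname{Tr}(CZ)$ over $Z\succeq0$ with unit diagonal. Starting from the factorization of Burer and Monteiro [BM03], the matrix form of [SSD18] is

$$\text{minimize } \operatorname{Tr}(CZ)\quad\text{subject to } \operatorname{diag}(Z)=\mathbf 1,\quad Z=XY^T,\quad X=Y, \tag{2}$$

where $X,Y\in\mathbb R^{n\times r}$. We assume $1\le r<n$ throughout. A feasible point is *stationary* if $CY=\operatorname{Diag}(\nu)Y$ for some $\nu$.

If $r(r+1)/2>n$, then for almost every $C$ all second-order stationary points solve the SDR [BVB16]. This motivates the choice $r=\lceil\sqrt{2n}\rceil$.

### 1.3 ADMM with increasing penalties

For constant penalties, tight convergence conditions are known for a class containing the vector form [TP20]. They do not cover the bilinear constraint in (2).

For (2), Theorem 3.2 of [SSD18] asserts convergence to a stationary point if the multipliers and $\operatorname{Tr}(CZ^k)$ are bounded and

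$$\sum\rho_{k+1}/\rho_k^2<\infty,\qquad\sum1/\rho_k<\infty.$$

Every geometric schedule satisfies both summability conditions. The assertion reappears for geometric schedules, in a more general setting, as [Sun22, Theorem 4.5].

The closest negative result we know is due to Lin, Chen and Ma [LCM10, Theorem 3]. For convex robust PCA, they show that ADMM *may* miss the optimum when $\sum1/\rho_k<\infty$. They also remark that the multipliers may be unbounded for matrix completion. Yuan [Yua24] analyzes a nonconvex ADMM with increasing penalties using only a multiplier bound of order $\sqrt{\rho_k}$. We know of no earlier sharp growth threshold for (2).

We show that the threshold is

$$\alpha_*=\frac{n+r}{n-r}$$

for every cost matrix. The lower bound is global in the initial point, and it covers irregular schedules provided that they are nondecreasing with bounded ratios. We also show that [SSD18, Theorem 3.2] fails for every nondiagonal $C$ when $r\ge2$.

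Several tools are borrowed. The linearization uses principal angles, as in the analysis of Douglas–Rachford splitting for subspaces [BBN+14]. Lemmas A.2 and A.4 adapt the classical asymptotic phase and stable manifold arguments [HPS77]. Pulling back null sets to obtain global statements follows [LSJR16]. Irregular schedules need an additional volume estimate, Lemma A.5.

## 2 TWO-BLOCK FORM

The mechanism is easiest to describe for the general problem

$$\text{minimize } f(x,y)\quad\text{subject to } h(x,y)=0,$$

with $f$ and $h$ smooth. Let $\mathcal L_\rho=f+\langle\lambda,h\rangle+\frac\rho2\|h\|^2$. ADMM minimizes $\mathcal L_{\rho_k}$ in $x$, then in $y$, and sets $\lambda^{k+1}=\lambda^k+\rho_kh(x^{k+1},y^{k+1})$.

### 2.1 The Subproblems

**Definition 2.1.** A feasible point is *regular* if $H_x=\partial_xh$ and $H_y=\partial_yh$ are injective there and $[H_x\ H_y]$ is onto. Its *Friedrichs angle* $\theta$ is the smallest nonzero principal angle between the ranges of $H_x$ and $H_y$, or $\pi/2$ if there is none.

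Put $u=\lambda/\rho$. At a regular point, with $u=0$ and $1/\rho=0$, the block Hessians of $\mathcal L_\rho/\rho$ are $H_x^TH_x$ and $H_y^TH_y$. Both are positive definite. Each nearby subproblem therefore has a unique nearby local minimizer, which depends smoothly on the data. In this section ADMM uses that minimizer. It is the global one whenever the subproblem is convex.

### 2.2 Convergence Analysis

**Theorem 2.2.** Let $(x^*,y^*)$ be regular with Friedrichs angle $\theta$, and let $\rho_k=\rho_0\alpha^k$ with $\alpha>1$. Each statement below holds for all sufficiently large $\rho_0$, with $(y^0,\lambda^0/\rho_0)$ restricted to a suitable neighborhood of $(y^*,0)$.

1. The primal iterates converge to a feasible point. If $f$ and $h$ are analytic and $f$ is not locally constant on the feasible set at $(x^*,y^*)$, the limit is nonstationary for almost every initial point.
2. If $\alpha\cos^2\theta<1$, the multipliers are bounded.
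3. If $\alpha\cos^2\theta>1$, fix $1\le\gamma<\sqrt\alpha\cos\theta$. Then $\sup_k\|\lambda^k\|/\gamma^k=\infty$ for almost every initial point. Here the neighborhood and the bound on $\rho_0$ may depend on $\gamma$.

*Proof:* See Appendix B. ∎

## 3 PSD MATRIX FORM

The augmented Lagrangian of (2) is

$$\mathcal L_\rho=\operatorname{Tr}(CZ)+\langle\Lambda_1,Z-XY^T\rangle+\langle\Lambda_2,X-Y\rangle+\tfrac\rho2\|Z-XY^T\|_F^2+\tfrac\rho2\|X-Y\|_F^2.$$

> **Algorithm 1** (Algorithm 2 of [SSD18], with a general schedule)
>
> Start from $(Z^0,X^0,\Lambda_1^0,\Lambda_2^0)$. For $k=0,1,\dots$:
>
> 1. Obtain $Y^{k+1}$ by minimizing $\mathcal L_{\rho_k}$ in $Y$.
> 2. Obtain $(Z^{k+1},X^{k+1})$ by minimizing $\mathcal L_{\rho_k}$ subject to $\operatorname{diag}(Z)=\mathbf 1$.
> 3. Set $\Lambda_1^{k+1}=\Lambda_1^k+\rho_k(Z^{k+1}-X^{k+1}(Y^{k+1})^T)$ and $\Lambda_2^{k+1}=\Lambda_2^k+\rho_k(X^{k+1}-Y^{k+1})$.

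We omit the stopping test and write $\Lambda^k=(\Lambda_1^k,\Lambda_2^k)$. Although [SSD18] declares $Z$ symmetric, the closed-form updates in its Section 3.1 minimize over all $Z\in\mathbb R^{n\times n}$. We study those updates, with $Z^0$ also ranging over $\mathbb R^{n\times n}$.

### 3.1 The Subproblems

The optimality conditions of step 2, combined with step 3, give for $k\ge1$

$$\Lambda_1^k=\operatorname{Diag}(\nu^k)-C,\qquad\Lambda_2^k=\Lambda_1^kY^k \tag{3}$$

for some vector $\nu^k$. Hence, for $k\ge2$, the iterates satisfy

$$Z=XY^T+\operatorname{Diag}(e),\qquad e=\mathbf 1-\operatorname{diag}(XY^T).$$

Define $W=X-Y-\operatorname{Diag}(e)Y$. The change of variables $(X,Y)\mapsto(Y,W)$ has the analytic inverse

$$e_i=\frac{1-\|y_i\|^2-w_i^Ty_i}{1+\|y_i\|^2},\qquad X=Y+\operatorname{Diag}(e)Y+W. \tag{4}$$

We take $z=(Y,W,u)$ as the state, where $u=\varepsilon_k\nu^k$. With $T=\operatorname{Diag}(u)-\varepsilon_kC$, one iteration is

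$$\begin{aligned}
Y^+&=Y+\big[(T+\operatorname{Diag}(e))(X+Y)+W\big](I+X^TX)^{-1},\\
W^+&=T(Y^+-Y),\\
u^+&=u+e^+,
\end{aligned} \tag{5}$$

followed by division of $u^+$ by $\alpha_k$. The first line is the normal equation of step 1. The other two result from substituting (3) into step 3.

### 3.2 Convergence Analysis

**Theorem 3.1.** Let $C$ be any symmetric matrix.

1. Suppose that $\rho_k$ is nondecreasing, $\sup_k\alpha_k<\infty$, and $\rho_k/\alpha_*^k\to\infty$. Then $\{\Lambda^k\}$ is unbounded for almost every initial point.
2. For a geometric schedule with $\alpha>\alpha_*$, almost every initial point gives
$$\limsup_k\|\Lambda^k\|^{1/k}\ge\sqrt{\alpha/\alpha_*}.$$
3. For a geometric schedule with $\alpha<\alpha_*$ and $\rho_0$ sufficiently large, there is a nonempty open set of initial points from which $\{\Lambda^k\}$ is bounded and the primal iterates converge to a feasible point. If $r=1$, this also holds for $\alpha=\alpha_*$.

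*Proof:* See Appendix C. ∎

*Remark:* Take $C=0$ and linearize at a feasible $Y$. Each multiplier then obeys the heavy-ball recursion

$$\nu_i^{k+1}-\nu_i^k=\alpha_{k-1}c_i(\nu_i^k-\nu_i^{k-1})-(1-c_i)\nu_i^k,\qquad c_i=1-2y_i^T(I+Y^TY)^{-1}y_i.$$

Penalty growth multiplies the momentum, and a trace inequality forces $\max_ic_i\ge1/\alpha_*$ at every feasible point.

**Theorem 3.2.** Let $r\ge2$ and let $C$ be nondiagonal. If $\rho_k$ is nondecreasing and $\sum1/\rho_k<\infty$, then the initial points from which $(Z^k,X^k,Y^k)$ converges to a stationary point of (2) form a null set.

*Proof:* See Appendix C. ∎

**Corollary 3.3.** Let $r\ge2$, let $C$ be nondiagonal, and take a geometric schedule with $\alpha<\alpha_*$ and $\rho_0$ sufficiently large. All hypotheses of [SSD18, Theorem 3.2] hold on a nonempty open set of initial points. At almost every point of that set the limit is nonstationary, and in particular does not solve the SDR.

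*Proof:* Combine Theorems 3.1(3) and 3.2. A feasible point of (2) that solves the SDR minimizes (2), and so is stationary. ∎

*Remark:* The proof in [SSD18] passes from vanishing successive differences to stationarity. In the optimality condition for $Y$, however, these differences are multiplied by $\rho_k$.

In practice the penalty is often capped, as in the experiments of [Sun22]. The same quantity then limits the rate.

**Theorem 3.4.** Let $C$ be any symmetric matrix, and let $\rho_k=\bar\rho$ for all large $k$. When the primal and dual iterates converge, let $\Delta_k$ be their distance to the limit.

1. For every $\bar\rho>0$ and almost every initial point, convergence to a limit with $\operatorname{rank}Z=1$ implies
$$\limsup_k\Delta_k^{1/k}\ge\sqrt{(n-1)/(n+1)}.$$
2. Fix $0<\beta<\sqrt{(n-r)/(n+r)}$. If $\bar\rho$ is sufficiently large in terms of $C$, $r$ and $\beta$, then for almost every initial point, convergence to any limit implies $\limsup_k\Delta_k^{1/k}\ge\beta$.

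*Proof:* See Appendix C. ∎

## 4 NUMERICAL CONSEQUENCES

The MAX-CUT cost is nondiagonal whenever the graph has an edge. The block model cost of [SSD18] is always nondiagonal. The table evaluates $\alpha_*$ at sizes used in that paper.

| $n$ | $r=1$ | $r=\lceil\sqrt{2n}\rceil$ |
|---|---|---|
| 512 | 1.0039 | 1.133 |
| 2500 | 1.0008 | 1.058 |
| 5000 | 1.0004 | 1.041 |
| 10000 | 1.0002 | 1.029 |

For comparison, [Sun22] uses a factor of about $1.05$ until its cap is reached.

By Theorem 3.4(1), a capped run that converges to a cut almost never has an asymptotic rate better than one digit per roughly $2.3n$ iterations. For dense $C$ this means at least order $n^3$ operations per digit, which is the cost of an eigendecomposition.

These statements concern the iterates in the limit. The rounded signs may settle much earlier, so there is no conflict with the reported experiments.

## 5 CONCLUSION

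Among nondecreasing schedules with bounded ratios, $(n+r)/(n-r)$ is the exact exponential growth rate beyond which the bounded-multiplier assumption almost never holds for Algorithm 1. For $r\ge2$ and nondiagonal costs, a nondecreasing schedule can reach stationary points from a set of positive measure only if $\sum1/\rho_k=\infty$. We have not treated penalties chosen adaptively from the iterates, or the variant that enforces symmetry of $Z$ in each subproblem.

## References

[BBN+14] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* 185, 2014.

[BM03] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[BVB16] N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NIPS*, 2016.

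[HPS77] M. W. Hirsch, C. C. Pugh and M. Shub. *Invariant Manifolds*. Springer, 1977.

[LCM10] Z. Lin, M. Chen and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

[LSJR16] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[SSD18] C. Sun, Y. Sun and R. Dai. ADMM for combinatorial graph problems. arXiv:1805.10678.

[Sun22] C. Sun. An efficient approach for nonconvex semidefinite optimization via customized alternating direction method of multipliers. arXiv:2209.03437.

[TP20] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.

[Yua24] G. Yuan. ADMM for nonconvex optimization under minimal continuity assumption. arXiv:2405.03233.

## A Dynamics near the feasible set

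Both algorithms have the form

$$z_{k+1}=D_{\alpha_k}F(z_k,\varepsilon_k),\qquad z_k\in\mathbb R^d.$$

Here $F$ is smooth, and $D_\alpha$ divides the component $u$ by $\alpha$. The feasible points give an $\ell$-dimensional submanifold $\mathcal M\subset\{u=0\}$ consisting of fixed points of $F(\cdot,0)$. Schedules in this appendix are nondecreasing.

**Definition A.1.** A point $p\in\mathcal M$ is *standard* if there are linear coordinates $z-p=(t,v)$, with $v=(a_1,b_1,\dots,a_q,b_q,\zeta)$, such that:

- The tangent space of $\mathcal M$ at $p$ is $\{v=0\}$.
- The derivative $J=\partial_zF(p,0)$ acts by $t\mapsto t$, $\zeta\mapsto0$ and
$$(a_i,b_i)\mapsto(c_ia_i-s_ib_i,\ c_ia_i+c_ib_i),\qquad 0\le c_i<1,\quad s_i=1-c_i. \tag{6}$$
- The map $D_\alpha$ fixes $t$ and each $a_i$, and divides each $b_i$ by $\alpha$. Each coordinate of $\zeta$ is either fixed or divided by $\alpha$.

Put $c(p)=\max_ic_i$, with $c(p)=0$ if $q=0$.

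We use the norm

$$|v|^2=\sum_i(c_ia_i^2+s_ib_i^2)+|\zeta|^2,$$

with a small positive weight on $a_i^2$ when $c_i=0$. Expanding (6) shows that a block with $c_i>0$ is $\sqrt{c_i}$ times an isometry. A block with $c_i=0$ has norm as small as we wish. Also $\|D_\alpha\|\le1$.

Locally $\mathcal M$ is a graph $v=g(t)$, with $g'(0)=0$ and $D_\alpha g=g$. Replace $v$ by $v-g(t)$. This changes neither $J$ nor $D_\alpha$, and makes $\mathcal M=\{v=0\}$.

In this chart $F=(t+\phi,\psi)$, where $\phi$ and $\psi$ vanish when $(v,\varepsilon)=0$. On a small box we therefore have

$$\|\partial_v\psi\|\le\kappa<1,\qquad\|\partial_t\phi\|+\|\partial_t\psi\|\le K(|v|+\varepsilon),$$

and orbits satisfy

$$|v_{k+1}|\le\kappa|v_k|+K\varepsilon_k,\qquad|t_{k+1}-t_k|\le K(|v_k|+\varepsilon_k). \tag{7}$$

Write $\tau_k=\sum_{l\ge k}\varepsilon_l$.

**Lemma A.2.** Let $p$ be standard and let $V$ be a neighborhood of $p$. There is a neighborhood $U$ of $p$ such that, whenever $\tau_j$ is sufficiently small, every orbit with $z_j\in U$ stays in $V$ and converges to a point $\pi_j(z_j)\in\mathcal M$. The map $\pi_j:U\to\mathcal M$ is a $C^1$ submersion.

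*Proof:* By (7), as long as the orbit stays in the box, $|v_k|+\varepsilon_k\le m_k$ for a summable sequence $m_k$ independent of $z_j\in U$. Its sum $\sigma$ tends to zero as $U$ shrinks and $\tau_j\to0$. For small $\sigma$, (7) keeps the orbit in the box and in $V$, and gives uniform convergence.

Let dots denote a directional derivative with respect to $z_j$. Then

$$|\dot v_{k+1}|\le\kappa|\dot v_k|+Km_k|\dot t_k|,\qquad|\dot t_{k+1}-\dot t_k|\le K|\dot v_k|+Km_k|\dot t_k|.$$

The quantity $|\dot t_k|+K|\dot v_k|/(1-\kappa)$ grows by a factor at most $1+O(m_k)$ per step, so it is uniformly bounded. The first inequality now gives a summable majorant for $|\dot v_k|$. The second gives uniform convergence of $\dot t_k$. Thus $\pi_j$ is $C^1$.

If $\dot v_j=0$, summing the two inequalities yields $|\dot t_\infty-\dot t_j|\le K\sigma|\dot t_j|$. For small $\sigma$, the derivative of $\pi_j$ is therefore onto. ∎

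**Lemma A.3.** Let $p$ be standard, and take a geometric schedule with $\alpha c(p)<1$. Every orbit that stays sufficiently close to $p$ satisfies $|v_k|=O(\varepsilon_k)$.

*Proof:* On block $i$, the characteristic polynomial of $\alpha D_\alpha J$ is

$$\chi(x)=x^2-(1+\alpha)c_ix+\alpha c_i. \tag{8}$$

Since $\chi(\pm1)>0$ and $0\le\chi(0)<1$, both roots lie in the open unit disk. In a suitable norm, $\|\alpha D_\alpha\partial_v\psi\|\le\kappa'<1$ near $(p,0)$. Hence $\rho_{k+1}|v_{k+1}|\le\kappa'\rho_k|v_k|+K$ for all large $k$. ∎

**Lemma A.4.** Let $G(z,\varepsilon)$ be smooth. Let $\mathcal F$ be a set of fixed points of $G(\cdot,\bar\varepsilon)$ contained in a submanifold of dimension $\ell'$. Suppose that $p_0\in\mathcal F$, that $0<\beta<1$, and that $A=\partial_zG(p_0,\bar\varepsilon)$ has more than $\ell'$ eigenvalues of modulus greater than $\beta$, counted with multiplicity.

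Then there is $\delta>0$ with the following property. If $|\varepsilon_k-\bar\varepsilon|\le\delta\beta^k$, only a null set of points $z_0$ have an orbit $z_{k+1}=G(z_k,\varepsilon_k)$ that stays within $\delta$ of $p_0$ and satisfies $|z_k-p|=O(\beta^k)$ for some $p\in\mathcal F$.

*Proof:* Split $\mathbb R^d=E^+\oplus E^-$ according to whether the eigenvalues of $A$ have modulus greater than $\beta$ or not. Choose $\beta_1>\beta$ and norms such that $A$ stretches every vector of $E^+$ by more than $\beta_1$ and every vector of $E^-$ by less than $\beta_1$.

Fix $M$. Consider two of the orbits, $p+w_k$ and $p'+w_k'$, with $|w_k|,|w_k'|\le M\beta^k$. The map

$$x\mapsto G(x+w_k',\varepsilon_k)-G(x,\bar\varepsilon)$$

has Lipschitz constant at most $K\beta^k$ near $p_0$. So $\xi_k=w_k-w_k'$ satisfies

$$\xi_{k+1}=(A+O(\delta))\xi_k+O(\beta^k|p-p'|),$$

where only the second error constant depends on $M$. For small $\delta$, the numbers $g_k=|\xi_k^+|-|\xi_k^-|$ obey

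$$g_{k+1}\ge\beta_1g_k-K\beta^k|p-p'|.$$

As $g_k/\beta_1^k\to0$, summation gives $g_0\le K|p-p'|$.

Thus $z_0$ is a Lipschitz function of $(p,w_0^-)$. This pair lies in a manifold of dimension $\ell'+\dim E^-<d$, so these points $z_0$ form a null set. Take the union over integers $M$. ∎

For irregular schedules there is no fixed matrix whose eigenvalues describe the dynamics. The next lemma uses determinants instead.

**Lemma A.5.** Let $p$ be standard and put $c=c(p)$. Suppose that $\sup_k\alpha_k<\infty$ and $\rho_kc^k\to\infty$. Fix $M$. Let $E_j(M)$ be the set of states at time $j$ whose orbits satisfy

$$|v_k|\le M\varepsilon_k,\qquad|t_k|\le M\tau_k\qquad(k\ge j)$$

in the chart at $p$. For all large $j$, this set has zero $(d-\ell)$-dimensional Hausdorff measure.

*Proof:* Constants $K$ are independent of $j$, $k$ and the orbits. We have $\varepsilon_k\le Kc^k$, so $\tau_k\le Kc^k$. Choose an integer $L$ with $c^L\sup_k\alpha_k\le1$. Then $\tau_{Lk}\le K\varepsilon_k$, and

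$$\tau_k\le Lk\varepsilon_k+\tau_{Lk}\le Kk\varepsilon_k. \tag{9}$$

Take $j$ large, so that $E_j=E_j(M)$ is a compact subset of the chart. The difference $\delta_k=(\delta t_k,\delta v_k)$ of two orbits from $E_j$ satisfies

$$\delta_{k+1}=D_{\alpha_k}(J+R_k)\delta_k,\qquad\|R_k\|\le K\tau_k.$$

Here $J+R_k$ is the average of $\partial_zF$ along the segment joining the two states. It depends continuously on the pair of orbits.

*Step 1: $E_j$ is a Lipschitz graph over its $v$-projection.* Suppose that $|\delta t_k|>|\delta v_k|$ for some $k\ge j$. Then

$$|\delta t_{k+1}|\ge(1-K\tau_k)|\delta t_k|>(\sqrt c+K\tau_k)|\delta t_k|\ge|\delta v_{k+1}|.$$

The inequality therefore persists. Since $\sum\tau_k<\infty$, this contradicts $\delta t_k\to0$. Hence $|\delta t_k|\le|\delta v_k|$ for all $k\ge j$, which proves the claim.

It follows that $|\delta v_{k+1}|\le(\sqrt c+K\tau_k)|\delta v_k|$. Iterating this, and summing the increments of $\delta t$ from $k$ to infinity, gives

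$$|\delta_k|\le Kc^{(k-j)/2}|\delta v_j|,\qquad|\delta t_k|\le K\tau_kc^{(k-j)/2}|\delta v_j|. \tag{10}$$

*Step 2: the slowest blocks nearly decouple.* Write $v=(x,y)$, where $x\in\mathbb R^{2m}$ collects the $m$ blocks with $c_i=c$. On $x$ we have $J=\sqrt c\,Q$ with $Q$ orthogonal. On $y$ its norm is at most $\mu_0\sqrt c$ for some $\mu_0<1$.

Consider two orbits from $E_j$ with the same $y_j$, and put

$$(\hat t_k,\hat x_k,\hat y_k)=c^{-(k-j)/2}\delta_k.$$

Then $\hat y_j=0$, and (10) gives $|\hat y_{k+1}|\le\mu_0|\hat y_k|+K\tau_k|\hat x_j|$. Fix $\mu$ with $\max(\mu_0,c)<\mu<1$. Using (10) again, we obtain

$$|\hat t_k|+|\hat y_k|\le K\mu^{k-j}|\hat x_j|.$$

Let $Q_k=Q+c^{-1/2}R_k^{xx}$, where $R_k^{xx}$ is the $x$-to-$x$ block of $R_k$. Then

$$\hat x_{k+1}=D_{\alpha_k}(Q_k\hat x_k+f_k),\qquad|f_k|\le K\tau_k\mu^{k-j}|\hat x_j|.$$

Define $\Phi_j=I$ and $\Phi_{k+1}=D_{\alpha_k}Q_k\Phi_k$. Since $\|Q_k-Q\|\le K\tau_k$ is small and summable,

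$$\|\Phi_k^{-1}\|\le K\rho_k/\rho_j,\qquad|\det\Phi_k|\ge K^{-1}(\rho_j/\rho_k)^m.$$

Variation of constants and (9) now give, for large $j$ and all $k\ge j$,

$$|\Phi_k^{-1}\hat x_k-\hat x_j|
=\Big|\sum_{l=j}^{k-1}\Phi_l^{-1}Q_l^{-1}f_l\Big|
\le K\varepsilon_j\sum_{l\ge j}l\mu^{l-j}|\hat x_j|
\le\tfrac12|\hat x_j|. \tag{11}$$

The last inequality holds because $j\varepsilon_j\to0$.

*Step 3: comparison of volumes.* Fix $y_j$, and let $\Sigma\subset\mathbb R^{2m}$ be the corresponding slice of the $v$-projection of $E_j$. The map $\Psi_k:x_j\mapsto x_k$ is well defined and Lipschitz on $\Sigma$ by Step 1. It is injective by (11).

Extend $\Psi_k$ to a Lipschitz map on $\mathbb R^{2m}$. Almost every point of $\Sigma$ is a density point at which the extension is differentiable. At such a point, every direction is a limit of secant directions within $\Sigma$. Letting the second orbit approach the first in (11) gives

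$$\|c^{-(k-j)/2}\Phi_k^{-1}\Psi_k'-I\|\le\tfrac12.$$

Consequently $|\det\Psi_k'|\ge K^{-1}(c^{k-j}\rho_j/\rho_k)^m$ almost everywhere on $\Sigma$.

The image $\Psi_k(\Sigma)$ lies in a ball of radius $M/\rho_k$. By the area formula for injective Lipschitz maps,

$$\operatorname{vol}(\Sigma)\le K\left(\frac{c^j}{\rho_j\,\rho_kc^k}\right)^m\longrightarrow0\qquad(k\to\infty).$$

Every slice is null, so the $v$-projection is null in $\mathbb R^{d-\ell}$. Step 1 completes the proof. ∎

## B Convergence analysis for two-block form

Take $z=(y,u)$, and let $\mathcal M$ consist of the points $(y,0)$ with $(x,y)$ feasible and near $(x^*,y^*)$. Regularity makes $\mathcal M$ a submanifold, locally diffeomorphic to the feasible set.

**Lemma B.1.** The point $p=(y^*,0)$ is standard, and $c(p)=\cos^2\theta$.

*Proof:* Let $\mathcal X$ and $\mathcal Y$ be the ranges of $H_x$ and $H_y$, and let $P$ denote orthogonal projection. Put $w=H_y(y-y^*)$. Linearizing the two optimality conditions at $\varepsilon=0$ gives

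$$g=P_{\mathcal X^\perp}u-P_{\mathcal X}w,\qquad w^+=-P_{\mathcal Y}g,\qquad u^+=P_{\mathcal Y^\perp}g.$$

Since $\mathcal X+\mathcal Y$ is the whole space, the principal-angle decomposition has four kinds of orthogonal summands.

- On $\mathcal X\cap\mathcal Y$, the map is $(w,u)\mapsto(w,0)$. These $w$ form the tangent space of $\mathcal M$, and these $u$ belong to $\zeta$.
- On $\mathcal X\cap\mathcal Y^\perp$, there is no $w$ and $u^+=0$. These $u$ also belong to $\zeta$.
- On $\mathcal X^\perp\cap\mathcal Y$, the map is $(w,u)\mapsto(-u,0)$. This is (6) with $c_i=0$.
- On a plane with principal angle $\varphi\in(0,\pi/2)$, let $\mathcal Y$ be spanned by $(1,0)$ and $\mathcal X$ by $(\cos\varphi,\sin\varphi)$. Write
$$w=(a,0),\qquad u=\zeta(\cos\varphi,\sin\varphi)-b(0,\tan\varphi).$$
Then $g=(b\sin^2\varphi-a\cos^2\varphi,\,-(a+b)\sin\varphi\cos\varphi)$. This gives $\zeta^+=0$ and (6) with $c_i=\cos^2\varphi$.

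In each case $D_\alpha$ acts as required. ∎

We now prove Theorem 2.2.

*Proof:* Lemma A.2 gives convergence of $(y^k,u^k)$ to a point of $\mathcal M$. Continuity of the $x$-update then gives convergence of $(x^k,y^k)$ to a feasible point. In the analytic case the stationary points form a null subset of $\mathcal M$ near $p$. Their preimage under the submersion $\pi_0$ is null. This proves part 1.

Part 2 follows from Lemmas A.2 and A.3, since $|u^k|\le K|v_k|$.

For part 3, suppose that $\lambda^k=O(\gamma^k)$, and put $\beta=\gamma/\alpha<1$. Both $u^k$ and $h(x^k,y^k)=\varepsilon_{k-1}(\lambda^k-\lambda^{k-1})$ are $O(\beta^k)$. Regularity gives $|v_k|=O(\beta^k)$, so by (7) the orbit converges with error $O(\beta^k)$.

The matrix $D_\alpha J$ has $\ell$ eigenvalues equal to $1$. By (8), it has another of modulus at least $\cos\theta/\sqrt\alpha>\beta$. Apply Lemma A.4 with $G=D_\alpha F$, $\bar\varepsilon=0$ and $\mathcal F=\mathcal M$. ∎

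## C Convergence analysis for matrix form

Let $F$ be the map (5), and put

$$\mathcal M=\{(Y,0,0):\|y_i\|=1\text{ for all }i\}.$$

This manifold is compact and has dimension $\ell=n(r-1)$.

**Lemma C.1.** For every schedule and $k\ge j\ge2$, the map $z_j\mapsto z_k$ has invertible derivative almost everywhere. The map from the initial point to $z_k$ pulls null sets back to null sets.

*Proof:* If an analytic map between Euclidean spaces has surjective derivative at one point, it has surjective derivative almost everywhere. It then pulls null sets back to null sets, and compositions of such maps have the same two properties.

Using (4), factor $F(\cdot,\varepsilon)$ as

$$(X,Y,u)\mapsto(Y^+,Y,u)\mapsto(Y^+,W^+,u^+).$$

At $X=Y=0$, the derivative of $Y^+$ in $X$ is left multiplication by $T+2I$. This is invertible when all $u_i$ are large. Wherever $T$ is invertible, the second map has the smooth left inverse

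$$u=u^+-e^+,\qquad Y=Y^+-T^{-1}W^+.$$

This proves the first claim.

The subproblems are strictly convex quadratic programs, so $z_2$ is an analytic function of the initial point. For initial points of the form

$$(XY^T+\operatorname{Diag}(e),\,X,\,S,\,SY),\qquad S=\rho_0\operatorname{Diag}(u)-C, \tag{12}$$

the recursion (5) holds from time $0$. The derivative of $z_2$ is therefore onto at some point of the form (12). The second claim follows. ∎

**Lemma C.2.** Every $p=(Y,0,0)\in\mathcal M$ is standard, with

$$s_i=2y_i^TPy_i,\qquad P=(I+Y^TY)^{-1}.$$

Moreover, $\min_{p\in\mathcal M}c(p)=1/\alpha_*$.

*Proof:* Since $0\prec P\preceq(I+y_iy_i^T)^{-1}$, we have $0<s_i\le1$. If $s_i=1$, the positive semidefinite difference of these two matrices annihilates $y_i$, so $Py_i=y_i/2$.

Let $\eta_i$ and $\omega_i$ be the perturbations of $y_i$ and $w_i$. To first order, (4) gives $e_i=-y_i^T\eta_i-\frac12y_i^T\omega_i$. The linearization of (5) at $\varepsilon=0$ thus separates by rows:

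$$\eta_i^+=B_i\eta_i+2u_iPy_i+P(I-y_iy_i^T)\omega_i,\qquad\omega_i^+=0,\qquad u_i^+=u_i-y_i^T\eta_i^+,$$

where $B_i=I-2Py_iy_i^T$.

Choose $L_i$ with $B_iL_i=P(I-y_iy_i^T)$. This is possible when $s_i<1$, because $\det B_i=1-s_i$. When $s_i=1$, take $L_i=P$. Now put

$$\tilde\eta_i=\eta_i+L_i\omega_i,\quad a_i=-y_i^T\tilde\eta_i,\quad b_i=u_i,\quad t_i=\tilde\eta_i+\frac{2a_i}{s_i}Py_i,\quad\zeta=\omega.$$

These are linear coordinates, with $t_i\perp y_i$. The row update becomes $\tilde\eta_i^+=\tilde\eta_i+2(a_i+b_i)Py_i$. It gives $t_i^+=t_i$ and (6). Since $D_\alpha$ changes only $u$, the point is standard.

The eigenvalues $g_1,\dots,g_r$ of $Y^TY$ sum to $n$. By concavity,

$$\sum_is_i=2\sum_{j=1}^r\frac{g_j}{1+g_j}\le\frac{2nr}{n+r}.$$

Thus some $s_i$ is at most $2r/(n+r)$, and $c(p)\ge1/\alpha_*$.

Equality holds when $Y^TY=(n/r)I$. Such a $Y$ with unit rows exists by the Schur–Horn theorem, because the vector with $r$ entries $n/r$ and $n-r$ zeros majorizes $\mathbf 1$. ∎

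Fix a finite cover of $\mathcal M$ by neighborhoods $U$ from Lemma A.2. We now prove Theorem 3.1.

*Proof of part 1:* Suppose that the multipliers are bounded. By step 3 of the algorithm and the bound on $\alpha_k$, the quantities $e^k$, $X^k-Y^k$ and $u^k$ are $O(\varepsilon_k)$. The identity

$$\|y_i\|^2=1-e_i-(x_i-y_i)^Ty_i$$

shows first that $Y^k$ is bounded, and then that $\|y_i^k\|=1+O(\varepsilon_k)$. Hence

$$\operatorname{dist}(z_k,\mathcal M)=O(\varepsilon_k). \tag{13}$$

Suppose that this happens for a set of initial points of positive measure. By Lemma C.1, there are a large $j$, a member $U$ of the cover, and a set $B\subset U$ of positive measure whose points, taken as states at time $j$, have orbits satisfying (13). After removing a null set, every map $z_j\mapsto z_k$ is a local diffeomorphism at every point of $B$.

Apply Fubini's theorem in local coordinates for the submersion $\pi_j$. For some $p\in\mathcal M$, the set $B\cap\pi_j^{-1}(p)$ has positive $(d-\ell)$-dimensional Hausdorff measure.

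By (13) and (7), each orbit from this set has $|v_k|=O(\varepsilon_k)$ and $|t_k|=O(\tau_k)$ in the chart at $p$. It therefore lies in $E_k(M)$ for some integer $M$ and all large $k$.

Lemma C.2 gives $\rho_kc(p)^k\to\infty$, so Lemma A.5 applies. Thus $B\cap\pi_j^{-1}(p)$ is covered by countably many preimages, under local diffeomorphisms, of sets of zero $(d-\ell)$-dimensional measure. This is a contradiction. ∎

*Proof of part 2:* Fix $1\le\gamma<\sqrt{\alpha/\alpha_*}$ and put $\beta=\gamma/\alpha$. If $\Lambda^k=O(\gamma^k)$, the derivation of (13) gives $\operatorname{dist}(z_k,\mathcal M)=O(\beta^k)$. By Lemma A.2 and (7), the orbit converges to a point of $\mathcal M$ with error $O(\beta^k)$.

At every $p\in\mathcal M$, the matrix $D_\alpha J$ has $\ell$ eigenvalues equal to $1$. By (8), it has another of modulus at least $\sqrt{c(p)/\alpha}>\beta$. Cover $\mathcal M$ by finitely many open balls from Lemma A.4. The orbit eventually stays in one of them, so for some $j$ the state $z_j$ lies in one of countably many null sets. Apply Lemma C.1, and let $\gamma$ increase to $\sqrt{\alpha/\alpha_*}$ along a sequence. ∎

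*Proof of part 3:* Choose $p$ with $c(p)=1/\alpha_*$, and use the initial point (12) corresponding to $z_0=p$. Then $|z_2-p|<K\varepsilon_0$, with $K$ independent of large $\rho_0$. By continuity this inequality holds on an open set of initial points.

If $\alpha<\alpha_*$, Lemmas A.2 and A.3 give convergence and $u^k=O(\varepsilon_k)$. The multipliers are then bounded by (3).

Now let $r=1$ and $\alpha=\alpha_*$. There is no coordinate $t$. Taylor expansion for $\hat v_k=\rho_kv_k$ gives

$$\hat v_{k+1}=A\hat v_k+b+O\big(\varepsilon_k(1+|\hat v_k|^2)\big),\qquad A=\alpha D_\alpha J,$$

with $b$ constant. By (8), each two-dimensional block of $A$ has determinant $1$ and trace $1+1/\alpha_*\in(1,2)$. On $\zeta$, the matrix $A$ vanishes. So $I-A$ is invertible, and $\|A\|\le1$ in a suitable norm.

Let $\hat v_*=(I-A)^{-1}b$. We have $|\hat v_2-\hat v_*|\le R$ for some $R$ independent of $\rho_0$. While this distance is at most $R+1$, it increases by at most $K\varepsilon_k$ per step. For large $\rho_0$ it therefore never exceeds $R+1$. Again $v_k=O(\varepsilon_k)$, and the conclusion follows. ∎

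We next prove Theorem 3.2.

*Proof:* For $r\ge2$, the manifold $\mathcal M$ is connected and analytic. The function $\operatorname{Tr}(CYY^T)$ is nonconstant on it. Indeed, at $Y=\sigma a^T$, with $\sigma\in\{-1,1\}^n$ and $\|a\|=1$, its value is $\sigma^TC\sigma$. This is constant on the cube only if $C$ is diagonal. The critical points of this function, which are the stationary points of (2), therefore form a null subset $\mathcal S$ of $\mathcal M$.

Suppose that the primal iterates converge to a stationary point. Then $e^k\to0$ and $W^k\to0$. Since $\varepsilon_k\to0$, the first line of (5) gives $\operatorname{Diag}(u^k)(X^k+Y^k)\to0$. Every row of $X^k+Y^k$ has norm tending to $2$, so $u^k\to0$. Thus $z_k$ converges to a point of $\mathcal S$.

For some large $j$ and some member $U$ of the cover, we then have $z_j\in U\cap\pi_j^{-1}(\mathcal S)$. These countably many sets are null because each $\pi_j$ is a submersion. Lemma C.1 completes the proof. ∎

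Finally, we prove Theorem 3.4.

*Proof:* Put $\bar\varepsilon=1/\bar\rho$. A limit of the states is a fixed point of $F(\cdot,\bar\varepsilon)$. By (5), it satisfies $e=0$, $W=0$ and $TY=0$. Thus $Y$ has unit rows and

$$u=\bar\varepsilon\operatorname{diag}(CYY^T).$$

All fixed points therefore lie on an $\ell$-dimensional manifold within distance $K\bar\varepsilon$ of $\mathcal M$.

For part 2, Lemma C.2 shows that at every point of $\mathcal M$, the matrix $J$ has at least $\ell+2$ eigenvalues of modulus at least $\alpha_*^{-1/2}$. By compactness and continuity, when $\bar\varepsilon$ is small, the derivative at each fixed point has at least $\ell+2$ eigenvalues of modulus greater than $\beta$. Cover the fixed points by countably many open balls from Lemma A.4 and apply Lemma C.1. Convergence with error $O(\beta^k)$ then occurs only from a null set of initial points.

For part 1, the rank-one fixed points have $Y=\sigma a^T$, with $\sigma\in\{-1,1\}^n$ and $\|a\|=1$. They form finitely many spheres of dimension $r-1$. The derivative at each of them therefore has the eigenvalue $1$ with multiplicity at least $r-1$.

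Through such a fixed point $(\sigma a^T,0,u_*)$ passes the affine space

$$\{(y\,\sigma a^T,\ w\,\sigma a^T,\ u_*+b\mathbf 1):y,w,b\in\mathbb R\}.$$

On this space $T\sigma=b\sigma$. Hence it is invariant under (5), and the induced map of $(y,w,b)$ does not depend on $C$ or $\bar\rho$. By the calculation in Lemma C.2, its linearization contains the block (6) with $s_i=2/(n+1)$. That block has two eigenvalues of modulus $\sqrt{(n-1)/(n+1)}$.

Lemma A.4 thus applies with $\ell'=r-1$ and any positive $\beta<\sqrt{(n-1)/(n+1)}$. The same covering argument, taken over rational $\beta$, proves part 1. ∎
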